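# Local algorithms and the finite-energy phase diagram of random graph coloring with many colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $q$-colorings with few monochromatic edges on Erdős–Rényi and regular random graphs of connectivity $c$, for large $q$. For every $c\ge q\ln q$ we determine, to leading order in $q$, how much a local (bounded-radius) algorithm can gain over a random coloring: the greedy algorithm is optimal. When $c\gg q\ln q$ it achieves asymptotically a fraction $2\sqrt2/3$ of the gain of the ground state. For regular graphs with $(1+\varepsilon)q\ln q\le c\le q^{4/3}$, we also compute the threshold and Gardner energies of the color-symmetric one-step replica symmetry breaking (1RSB) equations. On regular graphs, local algorithms reach the energies of the stable 1RSB region if $(1+\varepsilon)q\ln q\le c\le q^{11/9-\varepsilon}$, and fail to do so if $c\ge q^{11/9+\varepsilon}$.

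## I. INTRODUCTION

When a proper $q$-coloring of a graph is out of reach, one can still try to minimize the number of monochromatic edges. This is the Max-$q$-Cut problem, or equivalently the ground state problem of the antiferromagnetic Potts model. On a random graph of connectivity $c$, a random coloring has energy $c/(2q)$ per vertex. We ask how far below this value one can go, in principle and by a local algorithm.

Krzakala, Pagnani and Weigt [1] drew the finite-energy phase diagram of the problem for $q=3$, using the cavity method. It has three lines: the ground state energy $e_{gs}$, the threshold energy $e_d$ below which a 1RSB solution exists, and the Gardner energy $e_G$ below which that solution is stable. Their high-$q$ analysis concerned zero energy. They noted that no local linear-time algorithm was known to color inside the stable region, and asked whether the energy landscape is really the cause.

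We settle the finite-energy form of this question for large $q$, by locating the lowest energy $e_{loc}$ accessible to local algorithms. Put $\mu=c/q$, and let $m(t)$ be the smallest $x\ge0$ with $t-x+x\ln(x/t)\le\ln q$. Up to errors $o(\sqrt{\mu\ln q})$, we prove

$$
e_{gs}\simeq m(\mu/2),\qquad e_{loc}\simeq\frac1\mu\int_0^\mu m(t)\,dt,\qquad e_d\simeq\frac{m(\mu)}2,\qquad e_G\simeq e_d-\frac{\sqrt{\mu\ln\mu}}2 .
$$

The first two formulas hold for both graph ensembles and all $c\ge q\ln q$. The last two are statements about the cavity equations of regular graphs, for $(1+\varepsilon)q\ln q\le c\le q^{4/3}$. The first three expressions are the midpoint value, the average and the trapezoid value of one convex function. Thus the algorithmic line runs between the ground state and the threshold. It crosses the Gardner line at $c=q^{11/9+o(1)}$.

The closest earlier work on Max-$q$-Cut is by Coja-Oghlan, Moore and Sanwalani [2]. They bounded the optimum by a first moment computation on one side and by the greedy algorithm on the other. We show that, for large $q$, the first bound is tight for the optimum and the second is tight for local algorithms. Variational formulas for the model are given in [3, 4], and efficient sampling on regular graphs is possible strictly below the reconstruction threshold [5]. For $q=2$ and large degree, a local algorithm is nearly optimal under a no-overlap-gap assumption [6]. Apte et al. [7] raise the question of an analogue with more colors. For local algorithms and large $q$, the answer is negative.

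Limits of local algorithms are best understood for independent sets [8, 9], and Rahman [10] gave entropy bounds for sets with internal edges. For dense submatrices of a Gaussian matrix, the ratio $2\sqrt2/3$ is achieved by the greedy procedure of Gamarnik and Li [11] and is optimal among online algorithms [12]. Erba et al. [13] observed that this procedure works inside a frozen 1RSB phase. Our lower bound uses Wein's sequence of sets with a prescribed number of new vertices [14]. We apply it recursively, and the recursion plays the role of the branching construction of Huang and Sellke [15].

Section II defines the model and the 1RSB quantities. Local algorithms are treated in Sec. III, the ground state in Sec. IV, and the threshold and Gardner energies in Sec. V. Section VI assembles the phase diagram and Sec. VII concludes. Two multinomial estimates are proved in the appendices.

## II. THE MODEL AND ITS 1RSB DESCRIPTION

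### A. Random graphs and local algorithms

The graph $G$ is either the Erdős–Rényi graph $G(n,c/n)$ or a uniform $c$-regular graph on $n$ vertices. The energy of a coloring is its number of monochromatic edges divided by $n$. The minimum energy converges in probability [16], and its limit is $e_{gs}$.

Give the vertices independent uniform labels in $[0,1]$. A *local algorithm* colors each vertex by a fixed measurable function of its rooted, labeled ball of radius $R$. The radius may depend on $q$ and $c$ in any way, but not on $n$. Vertex and edge densities of local functions converge in probability to their values on the limiting tree, which is Poisson Galton–Watson or regular. We write $e_{loc}$ for the infimum of the limiting energy over local algorithms.

We always take $n\to\infty$ first. Throughout, $q$ is large, $c\ge q\ln q$, and

$$
L=\ln q,\qquad \mu=c/q,\qquad \Delta=\sqrt{\mu L}.
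$$

Estimates as $q\to\infty$ are uniform in $c$ over the stated range.

### B. Survey propagation at finite energy

On a regular graph, a homogeneous color-symmetric survey is a number $\eta\in(0,1/q]$. A warning carries each color with probability $\eta$ and is empty with probability $w=1-q\eta$. Let $N_1,\dots,N_q$ be the color counts among $k$ independent warnings, with expectation $\mathbb E_k$. For a reweighting parameter $y\ge0$, put

$$
N_*=\min_a N_a,\qquad N'=\min_{a>1}N_a,\qquad Z_k=\mathbb E_k\,\mathrm e^{-yN_*}.
$$

A vertex sends the color of minimal count if that color is unique, and the empty warning otherwise. A pair $(\eta,y)$ is a *solution* if

$$
w=Z_{c-1}^{-1}\,\mathbb E_{c-1}\big[\mathrm e^{-yN_*};\ \text{the minimum is not unique}\big].\tag{1}
$$

We use the usual node-minus-link form of the potential,

$$
\Psi=\ln Z_c-\frac c2\ln\big(1-q\eta^2(1-\mathrm e^{-y})\big),
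$$

which at $y=\infty$ is the complexity of [1]. The energy is $e=-\partial_y\Psi$ and the complexity is $\Sigma=\Psi+ye$. Explicitly,

$$
e=\langle N_*\rangle-\frac c2\,\frac{q\eta^2\mathrm e^{-y}}{1-q\eta^2(1-\mathrm e^{-y})},\qquad 
\langle N_*\rangle=\frac{\mathbb E_c[N_*\mathrm e^{-yN_*}]}{Z_c}.\tag{2}
$$

### C. Stability conditions

We take both criteria from [1]. A solution is TYPE-I stable if $(c-1)|\xi|^2<1$ for every eigenvalue $\xi$ of the Jacobian of an outgoing survey with respect to one incoming survey. It is TYPE-II stable if

$$
\lambda=(c-1)\big[(q-1)\mathcal A+\mathrm e^{-y/2}\mathcal B'\big]<1,\tag{3}
$$

where

$$
\mathcal A=\frac{\mathbb E_{c-2}[\mathrm e^{-yN_1};\,N_1=N_2<\min_{a>2}N_a]}{Z_{c-1}},\qquad
\mathcal B'=\frac{\mathbb E_{c-2}[\mathrm e^{-yN_1};\,N'=N_1+1]}{Z_{c-1}}.
$$

A solution is *stable* if it meets both conditions. The threshold energy $e_d$ is the supremum of $e$ over solutions with $\Sigma>0$. The Gardner energy $e_G$ is the supremum over stable solutions with $\Sigma>0$, and is $-\infty$ if there are none.

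### D. Basic estimates

Let $I_t(x)=t-x+x\ln(x/t)$ be the Poisson rate function. For $t,\ell\ge0$, define

$$
m_\ell(t)=\sup_{y>0}\frac{t(1-\mathrm e^{-y})-\ell}{y},\qquad g_\ell(t)=t-m_\ell(t).\tag{4}
$$

By Legendre duality, $m_\ell(t)$ is the smallest $x\ge0$ with $I_t(x)\le\ell$. We abbreviate $m=m_L$ and $g=g_L$.

By (4), $m_\ell(t)$ is convex and homogeneous of degree one in $(t,\ell)$. It is nondecreasing and 1-Lipschitz in $t$, and vanishes exactly for $t\le\ell$. Hence $g_\ell(t)$ is concave and nondecreasing in each variable, and vanishes when either does.

For $x\le t$ we have $I_t(x)\ge(t-x)^2/(2t)$, with asymptotic equality as $x/t\to1$. So $g_\ell(t)\le\sqrt{2t\ell}$, with asymptotic equality as $t/\ell\to\infty$. Concavity in $\ell$ then gives

$$
|m_{\ell'}(t)-m_\ell(t)|\le|\ell'-\ell|\sqrt{2t/\ell}.\tag{5}
$$

We write $\mathrm{kl}$ for binary relative entropy. Comparing second derivatives in $x$ shows that

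$$
k\,\mathrm{kl}(x/k\,\|\,\eta)\le I_{k\eta}(x)/(1-\eta)\qquad(0\le x\le k\eta).\tag{6}
$$

**Lemma 1.** *Assign to each vertex $i$ a fixed type $T_i$ from a finite set, with frequencies $\pi$. In both ensembles, for symmetric $f\ge0$,*

$$
\mathbb E\exp\Big(-\sum_{ij\in G}f(T_i,T_j)\Big)\le\exp\Big(-\frac{cn}2\sum_{T,T'}\pi_T\pi_{T'}\big(1-\mathrm e^{-f(T,T')}\big)+o(n)\Big).\tag{7}
$$

*Consequently, suppose that each of $\mathrm e^{hn+o(n)}$ assignments specifies, through its types, at least $pn^2/c-o(n^2)$ vertex pairs. Then with high probability each of these sets of pairs contains at least $m_h(p)\,n-o(n)$ edges.*

*Proof.* For Erdős–Rényi graphs, (7) follows from independence. In the pairing model, the list of types at the $cn$ edge ends is an i.i.d. sample from $\pi$ conditioned to have frequencies $\pi$. The conditioning event has polynomial probability, which gives (7). Conditioning on a simple graph costs a constant factor.

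For the consequence, take $f=y$ on the specified pairs and $f=0$ elsewhere. Then apply Markov's inequality, a union bound and (4). ∎

The Erdős–Rényi argument also applies to several coupled copies of $G$, if distinct pairs are independent and each pair is examined in one copy determined by its types.

**Lemma 2.** *Let $N_1,\dots,N_q$ have common mean $t\le\mu$. Suppose they are independent Poisson variables, or the color counts of independent warnings. Then $\mathbb E N_*\le m(t)+O(\sqrt{\mu\ln L})$.*

The proof is in Appendix A.

## III. THE ENERGY REACHED BY LOCAL ALGORITHMS

**Theorem 1.** *In both ensembles, for large $q$ and all $c\ge q\ln q$,*

$$
e_{loc}=\frac1\mu\int_0^\mu m(t)\,dt+O\big(\sqrt{\mu\ln L}\big).\tag{8}
$$

*The linear-time greedy algorithm attains this value.*

### A. The greedy algorithm

Give the vertices independent uniform times in $[0,1]$. In order of time, each vertex takes a color that is least frequent among its earlier neighbors, with ties broken uniformly. A uniform ordering implements this in linear time.

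The color of a vertex depends only on the paths of decreasing times that start there. The expected number of such paths of length $R$ is at most $c^R/R!$. The greedy energy is therefore a limit of energies of local algorithms.

On the tree, condition on the time $\theta$ of the root. Its earlier neighbors are colored from disjoint subtrees, so their colors are independent and, by symmetry, uniform. The color counts are those of Lemma 2 with $t=\theta\mu$, and the root creates $N_*$ monochromatic edges. Integrating over $\theta$ gives the upper bound in (8).

### B. Removing a layer from one color class

A *local set* is a color class of a local algorithm. For a local set $X$, let $e(X)$ be the limiting number of edges inside $X$ divided by $n$. The next lemma shows that every small local set has a thin layer which costs nearly as much as if it had been added greedily. Put $M=\lceil\sqrt{L/\ln L}\,\rceil$.

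**Lemma 3.** *Let $0<\tau\le q^{-1/3}/M$ and*

$$
\ell_\tau=(1+1/M)\ln(\mathrm e/\tau)+M\ln\big(\mathrm e(1+M^2)\big).
$$

*If $X$ is a local set of density $j\tau$, with $j\in\{1,\dots,M\}$, there is a local set $Y$ of density $(j-1)\tau$ such that*

$$
e(X)\ge e(Y)+\tau\,m_{\ell_\tau}\big(c(j-\tfrac12)\tau\big).\tag{9}
$$

*Proof.* For $j=1$, take $Y=\emptyset$ and apply Lemma 1 with $h=\tau\ln(\mathrm e/\tau)$ and $p=c\tau^2/2$. Now let $j\ge2$ and $K=M^2$.

*A sequence of outputs.* Resample every label independently at rate one. In the Erdős–Rényi case, also resample the status of every vertex pair at rate one. Let $X(t)$ be the output at time $t$.

The labeled $R$-ball of a given vertex changes during a short time interval with small probability. After a long time it becomes asymptotically independent of its past. Hence, if $U$ is a union of finitely many earlier outputs and has density $u$, the density of $X(t)\setminus U$ is continuous in $t$ and tends to $j\tau(1-u)$. This limit exceeds $\tau$ when $u<1/2$.

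We can therefore choose deterministic times $t_0<\dots<t_K$ such that, with

$$
X_k=X(t_k),\qquad U_k=X_0\cup\dots\cup X_k,
$$

the set $X_k\setminus U_{k-1}$ has density exactly $\tau$ for each $k\ge1$. The construction never stops, because $u\le(M+K)\tau<1/2$. Write $G_k$ for the graph at time $t_k$, and put $Y_k=X_k\cap U_{k-1}$. This set has density $(j-1)\tau$.

*The sets $Y_k$ are local.* For regular graphs, pack the $K+1$ successive labels of each vertex into one label. Then $Y_k$ is a local set.

For Erdős–Rényi graphs, mark each edge of $G_0\cup\dots\cup G_K$ by the set of graphs containing it. The local limit is a Galton–Watson tree with an independent Poisson number of children of each mark. The component of the root in $G_k$ is a Poisson($c$) tree. Given this component, the other branches attached to its vertices are i.i.d., so they can be generated from the vertex labels. This gives a local set in a single graph, with the same limiting vertex and edge densities as $Y_k$ has in $G_k$.

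*Counting.* Let $\mathcal P_k$ be the set of pairs inside $X_k$ with at least one end outside $U_{k-1}$. The sets $\mathcal P_1,\dots,\mathcal P_K$ are disjoint, and each contains $(j-\frac12)\tau^2n^2+o(n^2)$ pairs. If $e_k$ is the limiting density of $G_k$-edges in $\mathcal P_k$, stationarity gives

$$
e(X)=e(Y_k)+e_k .
$$

Count all sequences of sets with the sizes above, within $o(n)$. Up to factors $\mathrm e^{o(n)}$, there are at most

- $\exp(nM\tau\ln(\mathrm e/\tau))$ choices of $X_0$,
- $\exp(n\tau\ln(\mathrm e/\tau))$ choices of each $X_k\setminus U_{k-1}$,
- $\exp(nM\tau\ln(\mathrm e(1+K)))$ choices of each $Y_k\subset U_{k-1}$.

The total is at most $\exp(nK\tau\ell_\tau+o(n))$. Apply Lemma 1, taking as the type of a vertex the list of sets $X_k$ that contain it. By homogeneity,

$$
\sum_{k=1}^Ke_k\ge m_{K\tau\ell_\tau}\big(cK(j-\tfrac12)\tau^2\big)=K\tau\,m_{\ell_\tau}\big(c(j-\tfrac12)\tau\big).
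$$

Some $Y_k$ therefore satisfies (9). ∎

### C. Summing over the color classes

Choose $\ell=L+C\sqrt{L\ln L}$, with $C$ an absolute constant large enough that $\ell_{\alpha/M}\le\ell+2\ln_+(1/(q\alpha))$ for all $\alpha\in(0,1]$. Define

$$
\Phi(\alpha)=\frac\alpha M\sum_{j=1}^Mm_\ell\Big(c\alpha\,\frac{j-1/2}M\Big).
$$

We claim that every local set $X$ of density $\alpha$ satisfies

$$
e(X)\ge\Phi(\alpha)-\frac2q\sqrt{\mu/L}.\tag{10}
$$

If $0<\alpha\le q^{-1/3}$, apply Lemma 3 $M$ times with $\tau=\alpha/M$. By (5), replacing $\ell_\tau$ by $\ell$ costs at most $2\alpha\ln_+(1/(q\alpha))\sqrt{2c\alpha/L}$. This is at most the error in (10).

If $\alpha>q^{-1/3}$, there are at most $\exp(n\alpha\ell/2)$ sets of density $\alpha+o(1)$. Lemma 1 gives

$$
e(X)\ge m_{\alpha\ell/2}(c\alpha^2/2)=\tfrac\alpha2\,m_\ell(c\alpha)\ge\Phi(\alpha),
$$

where the last step uses convexity and $m_\ell(0)=0$. This proves (10).

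Each summand of $\Phi$ is a product of nonnegative, nondecreasing convex functions, so $\Phi$ is convex. Sum (10) over the $q$ classes and apply Jensen's inequality:

$$
e_{loc}\ge\frac1M\sum_{j=1}^Mm_\ell\Big(\mu\,\frac{j-1/2}M\Big)-2\sqrt{\mu/L}.
$$

By (5), replacing $m_\ell$ by $m$ costs $O(\sqrt{\mu\ln L})$. In $m(t)=t-g(t)$, the midpoint sum is exact for the linear term. Since $g$ is monotone, its midpoint sum differs from its average by at most $g(\mu)/M=O(\sqrt{\mu\ln L})$. Theorem 1 follows. ∎

## IV. THE GROUND STATE ENERGY

**Theorem 2.** *In both ensembles, for large $q$ and all $c\ge q\ln q$,*

$$
e_{gs}=m(\mu/2)+O\big(\sqrt{\mu\ln L}\big).
$$

The lower bound is Lemma 1 with $h=L$ and $p=\mu/2$. For the upper bound we combine a second moment over balanced colorings, as in [17], with concentration, following Frieze [18]. Regular graphs are handled in the pairing model.

### A. The second moment

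Put $x=m(\mu/2)+1$, $\rho=2x/\mu\in(0,1)$ and $I=I_{\mu/2}(x)\le L$. A coloring is *balanced* if its class sizes differ by at most one. Call it *good* if, in addition, every class spans at most $xn/q$ edges. Let $Z$ count the good colorings.

A fixed balanced coloring is good with probability at least $\exp(-nIq/(q-1)-o(n))$. For Erdős–Rényi graphs this is the binomial lower tail. In the pairing model, prescribe a fraction $\rho/q$ of monochromatic edges, with both kinds of edges spread evenly over the colors. This profile has probability $\exp(-\frac{cn}2\mathrm{kl}(\rho/q\,\|\,1/q)-o(n))$, and (6) applies. Thus

$$
\mathbb EZ\ge \mathrm e^{n(L-I-1)}.
$$

Take two balanced colorings whose classes $a$ and $a'$ share $r_{aa'}n/q$ vertices. Up to negligible rounding, $r$ is doubly stochastic. For each of the $2q$ classes, let $\nu\le1$ be the Euclidean norm of its row or column, and put $u=\rho^{1-\nu/2}$. Apply (7), charging an edge $-\ln u$ for each class that contains it.

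The sum over types in (7) equals

$$
\frac1{q^2}\Big[\sum_{\rm classes}(1-u)-\sum_{a,a'}r_{aa'}^2(1-u_a)(1-u'_{a'})\Big]\ge\frac1{q^2}\sum_{\rm classes}\Big[1-u-\frac{\nu^2}2(1-u)^2\Big],
$$

where $u_a$ and $u'_{a'}$ refer to the first and second coloring. By Markov's inequality,

$$
-\frac1n\ln\mathbb P(\text{both good})\ge\frac\mu{2q}\sum_{\rm classes}\Big[1-u-\frac{\nu^2}2(1-u)^2+\rho\ln u\Big]-o(1).\tag{11}
$$

Put $\kappa=1/(1-\nu/2)$, so that $\nu^2\le\kappa-1\le1$ and $u^\kappa=\rho$. For $v\in[0,1]$, concavity gives $v^{\kappa-1}\le1-\nu^2(1-v)$. Integrating over $[u,1]$ shows that the bracket in (11) is at least $(1-\nu/2)(1-\rho+\rho\ln\rho)$. The right side of (11) is therefore at least $(2-\bar\nu)I-o(1)$, where $\bar\nu$ is the mean of the $2q$ norms.

Consider a probability vector on $q$ points with norm $\nu$. Its entries larger than $L^{-2}$ number at most $L^2$ and have total mass at least $\nu-1/L$. Its entropy is thus at most $(1-\nu)L+3\ln L$. Averaging over rows and columns, at most $\exp(n[(2-\bar\nu)L+3\ln L]+o(n))$ pairs of colorings have overlap $r$. Since $I\le L$,

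$$
\mathbb EZ^2\le \mathrm e^{n[2(L-I)+3\ln L]+o(n)},\qquad \mathbb P(Z>0)\ge \mathrm e^{-4n\ln L}.\tag{12}
$$

### B. Concentration

We use the inequality $\mathbb P(F\ge\mathbb EF+t)\le\exp(-t^2/(CV))$, with $C$ absolute, in two settings.

- $F$ is a function of independent variables, and $\sum_i\mathbb E'(F-F^{(i)})_+^2\le V$ always. Here $F^{(i)}$ is obtained by resampling variable $i$, and $\mathbb E'$ averages over the new value [19].
- $F$ is a function of a uniform permutation of $D$ points, and the sum of $(F-F')_+^2$ over all transpositions is always at most $VD$. This is Herbst's argument applied to the modified logarithmic Sobolev inequality for random transpositions [20].

Let $H$ be the minimum number of monochromatic edges of a balanced coloring, and take $F=-H$. An elementary change of the graph increases $H$ by at most two. It does so only if it creates an edge that is monochromatic in a fixed minimizer.

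That coloring has $O(n^2/q)$ monochromatic pairs, each of which becomes an edge with probability $c/n$ when resampled. In the pairing model, $O((cn)^2/q)$ transpositions of the half-edges create such an edge. So $V=O(\mu n)$ in both cases.

By (12), $\mathbb P(H\le xn)\ge \mathrm e^{-4n\ln L}$. Hence $\mathbb EH/n\le x+O(\sqrt{\mu\ln L})$. Azuma's inequality concentrates $H$ within $o(n)$ in the pairing model, so the bound passes to simple regular graphs. This proves Theorem 2. ∎

## V. THRESHOLD AND GARDNER ENERGIES IN THE HIGH-$q$ LIMIT

**Theorem 3.** *Fix $\varepsilon>0$, consider the equations of Sec. II for regular graphs, and let $q\to\infty$.*

*(a) If $(1+\varepsilon)q\ln q\le c\le q^{4/3}$, then*

$$
e_d=\frac{m(\mu)}2+o(\Delta),\qquad e_G=\frac{m(\mu)-\sqrt{\mu\ln\mu}}2+o(\Delta).
$$

*Every number between $m(\mu/2)$ and $e_G$ is within $o(\Delta)$ of the energy of a stable solution with $\Sigma>0$.*

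*(b) If $c\ge q^{4/3}$, then $e_G\le m(\mu)/2-\Delta/(2\sqrt3)+o(\Delta)$.*

### A. The reweighted counts

For a pair $(\eta,y)$, put

$$
t=c\eta=(1-w)\mu,\qquad s=t\,\mathrm e^{-y},\qquad\zeta=1-\eta(1-\mathrm e^{-y}).
$$

For $k\in\{c-2,c-1,c\}$, let $\mathbb P_k^*$ be the law of the counts reweighted by $\mathrm e^{-yN_1}/\zeta^k$. It is multinomial, with probability $\eta \mathrm e^{-y}/\zeta$ for color 1 and $\eta/\zeta$ for each other color. For $k=c$ the mean of $N_1$ is $s/\zeta$, and

$$
s\le s/\zeta\le s+2(t-s)/q.
$$

Let $\chi$ be the reciprocal of the number of minimizing colors if color 1 is among them, and zero otherwise. By symmetry,

$$
Z_k=q\zeta^k\,\mathbb E_k^*\chi,\qquad\langle N_*\rangle=\mathbb E_c^*[N_1\chi]\big/\mathbb E_c^*\chi.\tag{13}
$$

**Lemma 4.** *For each $\delta\in(0,1)$ there is $\delta'>0$ such that, for large $q$, the condition $s\le m(t)-\delta\Delta$ implies*

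$$
\mathbb P_k^*(N'\le N_1+1)\le q^{-\delta'},\qquad Z_k=(1+O(q^{-\delta'}))\,q\zeta^k,\qquad\langle N_*\rangle=s/\zeta+O(\sqrt\mu).
$$

*Proof.* Put $x=m(t)-\delta\Delta/2$. The mean of $N_1+1$ is at most $x-\delta\Delta/3$, so Chernoff's bound gives $\mathbb P_k^*(N_1+1\ge x)\le q^{-\delta^2/27}$.

Every other count has mean at least $t-1$. By (5), $m_{(1+\delta/4)L}(t-1)>x$. Chernoff's bound and a union bound give $\mathbb P_k^*(N'\le x)\le q^{-\delta/4}$. This proves the first claim.

The others follow from (13), since $\chi=1$ when $N_1<N'$, and $N_1$ has variance at most $\mu$. ∎

When $\mu$ is a power of $q$ we need the exact exponent. The following lemma is proved in Appendix B.

**Lemma 5.** *Suppose that $\ln\mu/L$ is bounded away from zero, $w\to0$, and $s=m(t)-z\Delta$ with $|z|\le1$. Then*

$$
(q-1)\,\mathbb P_k^*\big(N_1=N_2<\min_{a>2}N_a\big)\ge\mu^{-1/2}q^{-z^2/2-o(1)}.\tag{14}
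$$

*If also $z\ge0$ and $\mu\le q^{1/3}$, then*

$$
\mathbb P_k^*\big(N'-N_1\in\{0,1\}\big)\le\mu^{-1/2}q^{-z^2/2+o(1)}.\tag{15}
$$

### B. Upper bounds

We first show that every pair $(\eta,y)$ satisfies

$$
e\le\frac{1-w^2}2\,m(\mu)-\frac{(1-w)(1-4/q)}2\,|m(t)-s|+o(\Delta).\tag{16}
$$

By (2), $e\le\langle N_*\rangle-(1-w)s/2$. Fix $\delta>0$. If $s\le m(t)-\delta\Delta$, Lemma 4 and $g(t)=O(\Delta)$ give

$$
e\le\frac{1+w}2\,m(t)-\Big(\frac{1+w}2-\frac2q\Big)(m(t)-s)+o(\Delta).
$$

Otherwise we use $\langle N_*\rangle\le\mathbb E_cN_*$ and Lemma 2, which give

$$
e\le\frac{1+w}2\,m(t)-\frac{1-w}2\,(s-m(t))+o(\Delta).
$$

Convexity gives $m(t)\le(1-w)m(\mu)$. So (16) holds in both cases with an additional error of at most $\delta\Delta$, and $\delta$ is arbitrary. In particular, $e_d\le m(\mu)/2+o(\Delta)$.

For the Gardner energy, pass to a subsequence along which $\min(\ln\mu/L,\,1/3)\to b$. We must show that $e_G\le(m(\mu)-\sqrt b\,\Delta)/2+o(\Delta)$. For $b=0$ this follows from (16).

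Let $b>0$, so that $m(\mu)\sim\mu\gg\Delta$. Suppose a solution has $e\ge(m(\mu)-(\sqrt b-\delta)\Delta)/2$, with $0<\delta<\sqrt b$ fixed. Then (16) forces $w\to0$ and $s=m(t)-z\Delta$ with $|z|\le\sqrt b-\delta+o(1)$. Since $Z_{c-1}\le q\zeta^{c-1}$, Eqs. (3) and (14) give

$$
\lambda\ge\mu^{1/2}q^{-z^2/2-o(1)}\to\infty.
$$

The solution is unstable. This proves (b) and the upper bounds in (a).

### C. Construction of solutions

Let $c$ be as in (a). Fix a small $\delta>0$ and a target energy $E$ with

$$
m(\mu/2)+\delta\Delta\le E\le m(\mu)/2-\delta\Delta.\tag{17}
$$

Define $y$ by $\mathrm e^{-y}=2E/\mu$. Since $\mu-2E\le2\Delta$ and $E\ge\delta\Delta$, the ratio $2E/\mu$ is bounded below in terms of $\delta$. Hence $y=O_\delta(\Delta/\mu)$.

Concavity and monotonicity give $(1-w)g(\mu)\le g(t)\le g(\mu)$. It follows that

$$
\big|m(t)-s-(m(\mu)-2E)\big|\le2w\Delta.\tag{18}
$$

Lemma 4 therefore applies for all $w\in[0,\delta/2]$. The right side of (1) is continuous in $w$ and is at most $2\mathbb P_{c-1}^*(N'=N_1)\le2q^{-\delta'}$. By the intermediate value theorem there is a solution with $w\le2q^{-\delta'}$.

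For this solution, (3) and Lemma 4 give $\lambda\le2\mu\,\mathbb P_{c-2}^*(N'-N_1\in\{0,1\})$. There are two cases.

- If $\mu\le q^{\delta'/2}$, then $\mu w^2\to0$ and $\lambda\to0$ by Lemma 4.
- Otherwise Lemma 5 applies. By (17) and (18), $z=(m(\mu)-2E)/\Delta+o(1)$ lies between $\delta$ and $2-\sqrt2+o(1)$. Hence $\mu w^2\le q^{-z^2+o(1)}\to0$ and $\lambda\le\mu^{1/2}q^{-z^2/2+o(1)}$.

In both cases $\mu w^2\to0$, and the solution is TYPE-II stable provided that

$$
E\le\frac{m(\mu)-\sqrt{\mu\ln\mu}}2-\delta\Delta.\tag{19}
$$

Since $t-s=O(\Delta)$, Eq. (2) and Lemma 4 give

$$
e=\frac{1+w}2\,s+o(\Delta)=(1-w^2)E+o(\Delta)=E+o(\Delta).
$$

Expanding the logarithms in $\Psi$ gives $\Psi=L-\frac\mu2(1-w^2)(1-\mathrm e^{-y})+o(1)$. As $y\Delta=O_\delta(L)$, we obtain

$$
\Sigma=L-I_{\mu/2}(E)+o(L).
$$

By (5) and (17), $I_{\mu/2}(E)\le(1-\delta)L$. So $\Sigma>0$.

### D. TYPE-I stability and end of the proof

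Fix $c-2$ incoming warnings, and change the last one from empty to color 1. The weight or the output can change only if color 1 was a minimizer, tied with at most one other color. By symmetry this event carries at most a fraction $2/q$ of the weight $Z_{c-2}$.

The vector of unnormalized output weights thus changes by at most $4Z_{c-2}/q$ in $\ell^1$. After normalization, each column of the Jacobian has $\ell^1$ norm at most $9/q$. All its eigenvalues are at most $9/q$ in modulus, so TYPE-I stability holds for $c\le q^{4/3}$.

It remains to check that (17) and (19) are compatible for small $\delta$. The ratio $(m(\mu)/2-m(\mu/2))/\Delta$ is a continuous function of $\mu/L$. It is positive for $\mu>L$ and tends to $1-1/\sqrt2$ at infinity. The ratio $\sqrt{\mu\ln\mu}/(2\Delta)$ tends to zero when $\mu/L$ is bounded, and is at most $1/(2\sqrt3)<1-1/\sqrt2$ throughout the range of (a).

The two conditions are therefore compatible. Letting $\delta\to0$ proves Theorem 3. ∎

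## VI. THE FINITE-ENERGY PHASE DIAGRAM

**Corollary.** *For each $\varepsilon>0$ there is $\delta>0$ such that the following hold for large $q$.*

1. *In both ensembles, if $c\ge(1+\varepsilon)q\ln q$, then $e_{loc}\ge e_{gs}+\delta\Delta$.*
2. *For regular graphs, if $(1+\varepsilon)q\ln q\le c\le q^{11/9-\varepsilon}$, then the greedy energy is at most $e_G-\delta\Delta$.*
3. *For regular graphs, if $c\ge q^{11/9+\varepsilon}$, then $e_{loc}\ge e_G+\delta\Delta$.*

*Moreover, in both ensembles, if $q\to\infty$ and $c/(q\ln q)\to\infty$, then*

$$
\frac{\mu/2-e_{loc}}{\mu/2-e_{gs}}\to\frac{2\sqrt2}3 .
$$

*Proof.* Argue along subsequences on which $\mu/L$ has a finite or infinite limit. For $\mu>L$, the function $m$ is convex and not affine on $[0,\mu]$. Hence

$$
m(\mu/2)<\frac1\mu\int_0^\mu m(t)\,dt<\frac{m(\mu)}2.
$$

If the limit is finite, both gaps are of order $\Delta$ by homogeneity, while $\sqrt{\mu\ln\mu}=o(\Delta)$. Claims 1 and 2 follow.

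If the limit is infinite, use $g(t)\sim\sqrt{2tL}$ and write $c=q^{1+b}$. Theorems 1–3 give the following values, the last two for regular graphs with $b\le1/3$.

| Line | $(\mu/2-e)/\Delta$ at leading order |
|---|---|
| Ground state $e_{gs}$ | $1$ |
| Local algorithms $e_{loc}$ | $2\sqrt2/3$ |
| Gardner energy $e_G$ | $(\sqrt2+\sqrt b)/2$ |
| Threshold energy $e_d$ | $\sqrt2/2$ |

The second and third rows agree exactly when $b=2/9$. For $b>1/3$, claim 3 follows from Theorem 3(b). ∎

As an example, take a regular graph with $c\sim2q\ln q$, the scale of the colorability transition. Then $e_{gs}=o(\ln q)$, and evaluating the formulas gives $e_{loc}\approx0.08\ln q$ and $e_G\approx e_d\approx0.19\ln q$. One greedy pass ends at less than half the Gardner energy.

## VII. CONCLUSION

For large $q$, neither the threshold energy nor the Gardner energy marks the limit of local algorithms. The greedy algorithm passes both over a wide range of connectivities. There is a limit nonetheless, and greedy attains it to leading order at every connectivity $c\ge q\ln q$.

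Theorem 3 describes solutions of the cavity equations. We have not proved that they count the metastable states of the graph, or that the greedy output lies in a typical state of its energy. The lower bound of Theorem 1 concerns local algorithms, and leaves general polynomial-time algorithms open.

It would be interesting to locate the energy reached by simulated annealing in a bounded number of sweeps. Such a dynamics can be approximated by local algorithms, so it cannot pass $e_{loc}$. Whether it stops earlier, at one of the 1RSB lines, remains open.

## APPENDIX A: THE SMALLEST COUNT

We prove Lemma 2. Put $x=m_{L-2\ln L}(t)$ and $x'=x+\sqrt{3\mu\ln L}$. By (5), $x'=m(t)+O(\sqrt{\mu\ln L})$.

Let $P$ be the law of $N_1$, and let $Q$ be the law with mean $x$ in the same Poisson or binomial family. Chernoff's bound gives $Q([0,x'])\ge1-1/L$. The relative entropy $D(Q\|P)$ is at most $(L-2\ln L)/(1-1/q)$, by (6) in the binomial case.

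For any event $A$ we have $Q(A)\ln(1/P(A))\le D(Q\|P)+\ln2$. Hence $P([0,x'])\ge2L/q$ for large $q$. Multinomial counts are negatively associated [21], so in both cases

$$
\mathbb P(N_*>x')\le(1-2L/q)^q\le q^{-2}.
$$

Finally, $\|(N_1-x')_+\|_2\le\sqrt\mu+t-x=O(\Delta)$. The Cauchy–Schwarz inequality gives $\mathbb EN_*\le x'+O(\Delta/q)$. ∎

## APPENDIX B: THE PROBABILITY OF A TIE

We prove Lemma 5. Under its hypotheses, $t\sim\mu$ and $m(t)=t-(\sqrt2+o(1))\Delta$. Parametrize integers by $i=m(t)-v\Delta$.

Under $\mathbb P_k^*$, the count $N_1$ is binomial with mean $s+o(\Delta)$. Given $N_1=i$, the other counts are multinomial, with $k-i$ trials and probability $\eta/(1-\eta)$ per color. For bounded $v$ their mean is $t+o(\Delta)$. Stirling's formula gives, uniformly for $|v|\le10$ and $i'\in\{i,i+1\}$,

$$
\mathbb P_k^*(N_1=i)=\frac{q^{-(z-v)^2/2+o(1)}}{\sqrt\mu},\qquad
\mathbb P_k^*(N_2=i'\mid N_1=i)=\frac{q^{-(\sqrt2+v)^2/2+o(1)}}{\sqrt\mu}.\tag{20}
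$$

*Lower bound.* Fix a small $\gamma>0$. At least $\sqrt\mu$ integers $i$ have $v\in[\gamma,2\gamma]$. Given $N_1=N_2=i$, each remaining count has mean $t+o(\Delta)$. It is at most $i$ with probability at most $q^{-(\sqrt2+\gamma)^2/2+o(1)}=o(1/q)$, so all remaining counts exceed $i$ with probability $1-o(1)$.

Summing (20) over these $i$ bounds the left side of (14) below by $\mu^{-1/2}q^{-z^2/2-O(\gamma)-o(1)}$. Let $\gamma\to0$.

*Upper bound.* Split the sum over $i=N_1$ into three ranges.

For $v\le0$, unimodality and $z\ge0$ give $\mathbb P_k^*(N_1=i)\le\mu^{-1/2}q^{-z^2/2+o(1)}$. Couple the conditional laws of $N'$ for all $i$ by using the first $k-i$ trials of a single sequence. Then $N'-i$ is strictly decreasing in $i$, so

$$
\sum_i\mathbb P_k^*\big(N'-i\in\{0,1\}\mid N_1=i\big)\le2.
$$

This range therefore satisfies the bound (15).

For $0<v\le10$, use (20) and a union bound over the colors. Each term is at most

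$$
\mu^{-1}q^{1-(z-v)^2/2-(\sqrt2+v)^2/2+o(1)}=\mu^{-1}q^{-z^2/2-v(\sqrt2-z)-v^2+o(1)}.
$$

There are $O(\Delta)=\mu^{1/2}q^{o(1)}$ terms and $z\le1$, so this range also satisfies (15).

For $v>10$, Chernoff's bound on $N_1$ gives a total probability of at most $q^{-40}$. This is negligible because $\mu\le q^{1/3}$. ∎
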